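# Anytime-Valid Watermarking When the Adversary Knows the Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored E-Watermarking (Huang et al., 2026) detects text from any model within $\ell_1$ distance $\delta$ of an anchor, even when an adversary chooses the model from past seeds. We determine how much of this guarantee survives when the adversary also sees the seeds still to come. For every anchor and every $\delta$, the optimal expected stopping time over all distortion-free watermarks and all level-$\alpha$ sequential tests is $(1+o(1))\log(1/\alpha)/\min\{H_{\min},\log\nu\}$. Here $H_{\min}$ is the least entropy near the anchor, and $\nu<2/\delta$ is a fractional packing number. Token-by-token generators come within an additive constant of this rate, but in general only if they use private coins. We also give an explicit sampler whose evidence holds for every seed, and find the exact radius at which detection becomes impossible if false positives must be controlled for every key.

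## 1 Introduction

A statistical watermark couples generated tokens to seeds derived from a key, and the detector tests for that dependence. Huang et al. (2026) study the case in which every next-token distribution lies within $\ell_1$ distance $\delta$ of a known anchor $p$ on $n$ tokens. Write $\varepsilon=\delta/2$. For seeds drawn from $p$, and assuming $\min_v p(v)>\delta$, they obtain the optimal expected stopping time $(1+o(1))\log(1/\alpha)/J^*$, where

$$J^*=H(p)+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\frac{\varepsilon}{n-1}.$$

Their adversary sees every earlier seed, but not the current one. In deployment the order of events is different. The key is fixed first, and prompts, logit biases and fine-tunes come later, possibly from someone who has learned it. This change can disable their scheme completely (Remark 4.2), which raises the following question.

> *How fast can any anchored watermark be detected when the model is chosen after the key?*

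Call a set of tokens *unavoidable* if its anchor mass exceeds $\varepsilon$, so that no admissible model can ban all of it. Let $\nu$ be the largest number of unavoidable sets that can be fractionally packed into the vocabulary.

**Theorem 1.1 (Informal version of Theorems 4.1 and 4.3).** *Against an adversary who knows the key, the optimal expected stopping time is asymptotic to $\log(1/\alpha)/C$, where*

$$C=\min\Big\{\min_{\|q-p\|_1\le\delta}H(q),\ \log\nu\Big\}.$$

*Token-by-token generators attain log-growth rate $C-\log6-o(1)$ as $\delta\to0$, uniformly in the anchor and the vocabulary.*

The two terms describe opposite regimes. Under the hypothesis of Huang et al., $C>J^*$, so a generator with lookahead improves their rate while facing a stronger adversary. At a fixed $\delta$, however, no watermark gains $\log(2/\delta)$ nats per token, whatever the entropy. For uniform anchors, revealing the key therefore multiplies the necessary text length by a factor of order $\log n$.

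### 1.1 Related works

**Limits of statistical watermarking.** Huang et al. (2023) and He et al. (2026) characterize optimal Type II errors. The entropy converse and the random rejection sets that we use go back to the former. Gilani et al. (2026) give a token-level capacity, Lattimore (2026) proves near-optimality of the Gumbel watermark, and Su et al. (2026) construct e-processes for detection. In these works the next-token distribution is independent of the seed used to sample from it.

**Fixed and exposed keys.** Cohen et al. (2024) allow adaptive prompting under a secret key. Jovanović et al. (2024) and Milis et al. (2026) measure attacks that use learned or published watermark scores. Shekhar et al. (2026) bound the evidence that a given low-rank watermark retains when the model is modified. Dao et al. (2026) and Gloaguen et al. (2026) show that an individual key can be miscalibrated. We know of no earlier characterization of the optimal rate for key-dependent models.

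**Tools from elsewhere.** Our models are a form of Santha–Vazirani source (1986). Fractional packing governs zero-error capacity with feedback (Shannon, 1956), and our formula resembles results on arbitrarily varying channels with feedback (Ahlswede, 1973). The number $\nu$ is the fractional version of bin covering (Assmann et al., 1984). Our explicit sampler combines inverse transform watermarking (Kuditipudi et al., 2023) with the rotation used in optimal transport on a circle (Delon et al., 2010). Gilani et al. also use transport on a circle.

## 2 Preliminaries

### 2.1 Statistical watermarking

Logarithms are natural. Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta$ be its probability simplex. The anchor satisfies $p(1)\ge\dots\ge p(n)>0$. We allow any $\varepsilon=\delta/2\in(0,1)$ and put

$$\mathcal Q=\{q\in\Delta:\|q-p\|_1\le\delta\},\qquad H_{\min}=\min_{q\in\mathcal Q}H(q).$$

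A *model* $\mathbf q$ assigns a member of $\mathcal Q$ to every finite prefix, and so defines a law on infinite texts. A *generator* consists of a random key $\xi$, with any law, and a kernel $\kappa(\cdot\mid\xi,\mathbf q)$ on texts for each model. It may inspect the whole model and use private coins.

**Definition 2.1 (Distortion-free).** A generator is distortion-free if $\mathbb E_\xi\,\kappa(\cdot\mid\xi,\mathbf q)$ is the law of $\mathbf q$ for every fixed model.

### 2.2 Sequential tests and e-values

A *test* is a time $\tau\le\infty$ such that $\{\tau\le t\}$ is determined by the key and the first $t$ tokens. Fix a compact convex null class $\mathcal N$ with $\mathcal Q\subseteq\mathcal N\subseteq\Delta$.

**Definition 2.2 (Level).** A test has level $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ whenever the text is independent of the key and has all its next-token distributions in $\mathcal N$.

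Huang et al. (2026) take $\mathcal N=\mathcal Q$, while $\mathcal N=\Delta$ protects every fixed text. By Ville's inequality, a nonnegative null supermartingale started at $1$ reaches $1/\alpha$ with probability at most $\alpha$. All our tests stop when a product of e-values first reaches this threshold.

## 3 Problem Formulation

**Adversary.** The adversary $\mathcal A$ sees $\xi$ and chooses a model, possibly at random. The generator is then run on that model. The adversary does not edit the output.

**Unavoidable sets.** A set $G\subseteq\mathcal V$ has $q(G)>0$ for all $q\in\mathcal Q$ exactly when $p(G)>\varepsilon$. Let $\mathcal U$ be the family of these sets, and let $g=\min_{G\in\mathcal U}p(G)$. Define $\nu$ by

$$\frac1\nu=\max_{\mu\in\mathcal N}\min_{G\in\mathcal U}\mu(G)=\min_{\sigma}\max_{\mu\in\mathcal N}\mathbb E_{G\sim\sigma}\,\mu(G),\tag{1}$$

where $\sigma$ ranges over laws on $\mathcal U$. The second equality is the minimax theorem. Taking $\mu=p$ gives $\nu\le1/g<2/\delta$. For $\mathcal N=\Delta$, $\nu$ is the fractional packing number of $\mathcal U$.

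### 3.1 Stopping time

**Problem 3.1 (Sample efficiency).** Determine $\mathsf T(\alpha)=\inf\sup_{\mathcal A}\mathbb E\tau$, where the infimum is over distortion-free generators and level-$\alpha$ tests.

### 3.2 Robust log-optimality

A *tokenwise scheme* draws a fresh seed $S$ at each step. It has a kernel with $\mathbb E\,\kappa(\cdot\mid S,q)=q$ for all $q\in\mathcal Q$, and an e-value $e\ge0$ with $\mathbb E\,e(v,S)\le1$ for all $v$. It *guarantees rate* $\mathbb E\,c(S)$ if $c$ is integrable and

$$\sum_v\kappa(v\mid s,q)\log e(v,s)\ge c(s)\qquad\text{for every seed }s\text{ and every }q\in\mathcal Q.\tag{2}$$

It is *coin-free* if every $\kappa(\cdot\mid s,q)$ is a point mass.

**Problem 3.2 (Log-growth).** Determine the supremum $J$ of the guaranteed rates, and the supremum $J_{\rm det}$ over coin-free schemes.

Compared with the growth problem of Huang et al., the seed law is free and the infimum over $q$ has moved inside the expectation over seeds.

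## 4 Theoretical Results

Throughout, $C=\min\{H_{\min},\log\nu\}$.

### 4.1 Sample efficiency

**Theorem 4.1 (Expected stopping time).** *For every $p$, $\delta$ and $\mathcal N$, with the convention $1/0=\infty$,*

$$\lim_{\alpha\downarrow0}\frac{\mathsf T(\alpha)}{\log(1/\alpha)}=\frac1C.$$

- ***Lower bound.*** *For every distortion-free generator, level-$\alpha$ test and horizon $t$, some adversary forces $\mathbb P(\tau\le t)\le\alpha\nu^t$.*
- ***Upper bound.*** *For every $0<R<C$, one generator and one test supermartingale give $\mathbb E\tau\le\log(1/\alpha)/R+O(1)$ at all levels $\alpha$. On generated text, $\tau$ is a function of the key alone.*

The last property lets a provider compute, from its own key, a length by which the output of every admissible model is certain to be detected.

If $\min_vp(v)>\delta$, every singleton is unavoidable, so $\nu\ge n$ and $C=H_{\min}$. This exceeds $J^*$. Indeed, $H_{\min}$ is attained at an extreme point $q$, where the coupling of Huang et al. does not make the token $V$ a function of the seed. Hence $J^*\le I(S;V)<H(q)$.

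If instead $p$ is uniform and $n\varepsilon$ is an integer, then

$$C=\log\nu=\log\frac{1}{\varepsilon+1/n}.\tag{3}$$

To see this, use the uniform $\mu$ and a uniformly random set of $n\varepsilon+1$ tokens in (1), and note that $\max_vq(v)\le\varepsilon+1/n$ on $\mathcal Q$. With a hidden current seed, direct substitution shows that the scheme of Huang et al. still attains $J^*\ge(1-\varepsilon)\log n-\log2$ here.

**Remark 4.2 (Relationship to the maximal coupling).** That scheme draws $s\sim p$ and couples it maximally to $q$. If $p(1)\le\varepsilon$, an adversary who sees $s$ can move all its mass to an independent token $a\sim p$. The output is then $a$, and no test has power above $\alpha$.

The scheme can also fail under its own hypothesis. For uniform $p$, removing mass $\varepsilon$ from $s$ gives its log e-value the drift

$$\log n+(1-n\varepsilon)\log(1-\varepsilon)+n\varepsilon\log\frac{\varepsilon}{n-1}.$$

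As $\delta\uparrow1/n$, this tends to $\frac12\log\frac{2n-1}{4n-4}<0$.

### 4.2 Optimal log-growth rate

The generator of Theorem 4.1 works on long blocks. The next result shows that this lookahead is worth only a bounded amount per token. In this subsection $\mathcal N=\Delta$.

**Theorem 4.3 (Tokenwise rate).** *For every $p$ and $\delta$,*

$$C-\log6-20\,\varepsilon^{1/8}\log(1/\varepsilon)\ \le\ J\ \le\ C.$$

Coin-free schemes obey a different law. Put $\bar p(v)=\min\{1,p(v)+\varepsilon\}$ and

$$A=\min_{q\in\mathcal Q}\sum_vq(v)\log\frac1{\bar p(v)},\qquad A'=\min_{q\in\mathcal Q}\sum_vq(v)\log\frac1{\max\{p(v),\varepsilon\}}.$$

Then $A\le A'\le A+\log2$. Let $F_q$ be the distribution function of $q$, with $F_q(0)=0$. The *rotated sampler* takes a uniform seed $u\in[0,1)$ and outputs the token $v$ with

$$(u+a_q)\bmod1\in[F_q(v-1),F_q(v)),\qquad a_q=\min_{0\le i\le n}\big(F_q(i)-F_p(i)\big).$$

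Its e-value is $e(v,u)=\mathbf 1\{u\in W_v\}/\bar p(v)$, where $W_v=[F_p(v-1),F_p(v)+\varepsilon)\bmod1$.

**Theorem 4.4 (Coin-free rate).**

1. *The rotated sampler is a tokenwise scheme. For every $u$ and every $q\in\mathcal Q$, its output $v$ has $e(v,u)=1/\bar p(v)$.*
2. *$A\le J_{\rm det}\le A'$.*
3. *For uniform $p$, $J=J_{\rm det}=\log n-n\varepsilon\log2$ if $n\varepsilon\le1$, and $J=J_{\rm det}=C$ if $n\varepsilon$ is an integer.*

**Remark 4.5 (Private coins are necessary).** Let $p$ have one token of mass $1-1/M$, spread the rest evenly over $m$ tokens, and take $\varepsilon=M^{-2}$. As $m\to\infty$, random sets of $\lfloor m/M\rfloor+1$ light tokens give $\nu\ge M-o(1)$. Also $H_{\min}\to\infty$, since every $q\in\mathcal Q$ keeps mass at least $1/M-\varepsilon-o(1)$ on tokens of probability at most $m^{-1/2}$. Thus $J\ge\log M-O(1)$ for large $m$, whereas $J_{\rm det}\le A'\le(1+2\log M)/M$.

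**Remark 4.6 (Earliest certain detection).** For every key, the rotated sampler stops at the first prefix $x$ with $\prod_i\bar p(x_i)\le\alpha$. No scheme can be certain to stop earlier on any text. Some model emits $x$ with probability $\prod_i\bar p(x_i)$, while the keys that reject $x$ have probability at most $\alpha$. Both statements remain true when the anchor depends on the prefix.

### 4.3 Validity for every key

If the key is public, unwatermarked text may depend on it too. Say that a test has level $\alpha$ *for every key* if, for each fixed key, it stops with probability at most $\alpha$ on text drawn directly from any model. Let $C_{\rm all}$ be the supremum of the $R>0$ for which such tests and distortion-free generators achieve

$$\limsup_{\alpha\downarrow0}\ \sup_{\mathcal A}\frac{\mathbb E\tau}{\log(1/\alpha)}\le\frac1R,$$

with $C_{\rm all}=0$ if there is none. Write $\log^+=\max\{0,\log\}$.

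**Theorem 4.7 (Every-key rate).** *For every $p$ and $\delta$,*

$$A-\log2\ \le\ C_{\rm all}\ \le\ \min\Big\{A',\ \log^+\frac1{g+\varepsilon}\Big\}.$$

*Moreover, $C_{\rm all}>0$ if and only if some set has $\varepsilon<p(G)<1-\varepsilon$. For uniform $p$ and integer $n\varepsilon$, $C_{\rm all}=\log^+\frac1{\delta+1/n}$.*

## 5 Numerical Examples

The table evaluates our formulas, in nats per token, for uniform anchors at $\delta=0.3$, the radius used by Huang et al. (2026) on real data. We ran no language-model experiments.

| Setting | $n=2$ | $n=32000$ |
|---|---|---|
| Their scheme, current seed hidden ($J^*$) | 0.270 | 8.395 |
| Their scheme, current seed known | 0.010 | −1.897 |
| Best tokenwise scheme, key known ($J$) | 0.485 | 1.897 |
| Best scheme, key known ($C$) | 0.647 | 1.897 |
| Best scheme valid for every key ($C_{\rm all}$) | at most 0.431 | 1.204 |

## 6 Discussions

Knowledge of the key imposes exactly one limit beyond entropy, and that limit comes from the adversary's ability to ban tokens. Two gaps remain. The generator that approaches $C$ takes time exponential in its block length. Also, we determine $J$ for general anchors only up to an additive constant, which is too large to be informative at practical radii. Some loss is necessary: by Theorem 4.4, uniform anchors with $n\varepsilon=\theta<1$ have $C-J\to\theta\log2$ as $n\to\infty$.

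## A Proof of Theorem 4.1

**Packing converse.** Let $D_\xi\subseteq\mathcal V^t$ be the set of texts on which $\tau\le t$. Call $D\subseteq\mathcal V^t$ *avoidable* if some model $\mathbf q_D$ gives it probability zero. There are finitely many such sets. So Definition 2.1 gives, for almost every key, $\kappa(D\mid\xi,\mathbf q_D)=0$ for all of them at once.

The adversary plays $\mathbf q_{D_\xi}$ whenever $D_\xi$ is avoidable. Let $\mu$ attain the first maximum in (1). By Lemma E.2 and validity under $\mu^{\otimes\infty}$,

$$\mathbb P(\tau\le t)\le\mathbb P(D_\xi\text{ is not avoidable})\le\nu^t\,\mathbb E\,\mu^{\otimes t}(D_\xi)\le\alpha\nu^t.$$

**Entropy converse.** Let the adversary always play a fixed $q$ of entropy $H_{\min}$, and let $\eta>0$. The text $V^t$ then has law $q^{\otimes t}$. The texts $x$ with $q^{\otimes t}(x)\ge\exp(-t(H_{\min}+\eta))$ contribute at most

$$\exp(t(H_{\min}+\eta))\sum_xq^{\otimes t}(x)\,\mathbb P(x\in D_\xi)\le\alpha\exp(t(H_{\min}+\eta))$$

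to $\mathbb P(\tau\le t)$. By the law of large numbers, the other texts contribute $o(1)$, uniformly over schemes.

For $R>C$ and $t=\lfloor\log(1/\alpha)/R\rfloor$, one of these two adversaries forces $\mathbb P(\tau\le t)\to0$. Hence $\liminf\mathsf T(\alpha)/\log(1/\alpha)\ge1/C$.

**Achievability.** We use a random codebook, together with a fallback set that no model can avoid. A fixed model needs the fallback so rarely that the resulting bias can be cancelled exactly.

Assume $C>0$. Fix $0<\eta<\min\{C/2,1/4\}$ and a large block length $L$, and put $\gamma=\exp(-L(C-2\eta))$. Each block has a fresh seed with three independent parts:

- a bit $Z$ with $\mathbb P(Z=1)=1-4\eta$;
- a codebook $D\subseteq\mathcal V^L$ containing each string independently with probability $\gamma$;
- a product $G=G_1\times\dots\times G_L$, with the $G_i$ drawn independently from the optimal $\sigma$ in (1).

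The e-value of a block $x$ is $1$ if $Z=0$, and $\mathbf 1\{x\in D\cup G\}/(2\gamma)$ if $Z=1$.

*Validity.* By (1), $\sum_v\mu(v)\mathbb P(v\in G_i)\le1/\nu$ for all $\mu\in\mathcal N$. So, given the past, a null block lies in $G$ with probability at most $\nu^{-L}\le\gamma$. It lies in $D$ with probability $\gamma$. The product of the block e-values is therefore a null supermartingale.

*The fallback is rare.* Let $q$ be the model's law for the block given the preceding text, and put

$$\Gamma_q=\{x:q(x)\le\exp(-L(H_{\min}-\eta))\}.$$

Each token's surprisal has conditional mean at least $H_{\min}$. Its conditional second moment is at most $n$, because $y\log^2y\le1$ on $[0,1]$. Chebyshev's inequality for the associated martingale gives $q(\Gamma_q)\ge1-n/(L\eta^2)\ge1-\eta$ for large $L$.

Let $\mathcal F_q$ be the event $q(D\cap\Gamma_q)<(1-2\eta)\gamma$. The variable $q(D\cap\Gamma_q)$ is a sum of independent terms in $[0,\exp(-L(H_{\min}-\eta))]$, with mean in $[(1-\eta)\gamma,\gamma]$. By the multiplicative Chernoff bound,

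$$\mathbb P(\mathcal F_q)\le\exp\big(-\tfrac12\eta^2\exp(L\eta)\big)\le\eta\,(g-\varepsilon)^L$$

for large $L$, uniformly in $q$. On the other hand, $q(G)\ge(g-\varepsilon)^L$ for every $q$ and every realization of $G$.

*The generator.* Define

$$\kappa'=\begin{cases}0,&Z=0,\\ q(\cdot\mid D\cap\Gamma_q),&Z=1\text{ and }\mathcal F_q\text{ does not occur},\\ q(\cdot\mid G),&Z=1\text{ and }\mathcal F_q\text{ occurs}.\end{cases}$$

For fixed $q$ and $x$,

$$\mathbb E\kappa'(x)\le(1-4\eta)\Big[\frac{\mathbb P(x\in D)}{(1-2\eta)\gamma}+\frac{\mathbb P(\mathcal F_q)}{(g-\varepsilon)^L}\Big]q(x)\le(1-4\eta)\Big[\frac1{1-2\eta}+\eta\Big]q(x)\le q(x).$$

Lemma E.1 completes $\kappa'$ to a kernel with mean exactly $q$, and changes nothing when $Z=1$. Since the seeds are fresh, the generator is distortion-free.

*Stopping time.* Whatever the model, a generated block has e-value $1/(2\gamma)$ if $Z=1$ and $1$ otherwise. So $\tau$ depends only on the bits $Z$, and

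$$\mathbb E\tau=\frac L{1-4\eta}\Big\lceil\frac{\log(1/\alpha)}{L(C-2\eta)-\log2}\Big\rceil.$$

Taking $\eta$ small and then $L$ large proves the theorem. ∎

## B Proof of Theorem 4.3

**Upper bound on $J$.** For $q\in\mathcal Q$, Jensen's inequality and $\kappa\le1$ give

$$\mathbb E\sum_v\kappa(v\mid S,q)\log\big(q(v)e(v,S)\big)\le\log\sum_vq(v)\,\mathbb Ee(v,S)\le0.$$

Hence $\mathbb Ec(S)\le H(q)$.

Next let $G_s=\{v:\log e(v,s)\ge c(s)\}$. By (2), $\kappa(G_s\mid s,q)>0$ for every $q$. Each of the finitely many $G\notin\mathcal U$ has some $q_G\in\mathcal Q$ with $q_G(G)=0$, and then $\kappa(G\mid S,q_G)=0$ almost surely. So $G_S\in\mathcal U$ almost surely. For every $\mu\in\Delta$ we have $\mathbb E[\exp(c(S))\mu(G_S)]\le1$, and Jensen's inequality gives

$$\mathbb Ec(S)\le\mathbb E\log\frac1{\mu(G_S)}.\tag{4}$$

The optimal $\mu$ in (1) yields $\mathbb Ec(S)\le\log\nu$.

**Lower bound on $J$.** Each seed will offer the generator a private lottery with nearly the same expected evidence. If the model damages that lottery, the generator falls back on an unavoidable set.

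Put $\rho=\varepsilon^{1/8}$, $\lambda=\log(1/\varepsilon)$ and $\iota(v)=\log(1/p(v))$. Since $C\le\lambda$, the e-value $e\equiv1$ suffices unless $\rho\le1/20$ and $C>\log6$. Assume both.

*Step 1: body and tail.* Let $T=\{j+1,\dots,n\}$ be the longest suffix, possibly empty, with $p(T)\le\rho$. Let $B=\{1,\dots,j\}$. Define

$$h_B=\sum_{v\in B}p(v)\iota(v),\qquad h_T=\min_{q\in\mathcal Q}\sum_{v\in T}\min\{p(v),q(v)\}\,\iota(v),\qquad h=h_B+h_T.$$

Take $q$ attaining $h_T$. Form $q'\in\mathcal Q$ from $\min\{p,q\}$ by putting the missing mass, which is at most $\varepsilon$, on token $1$. Bounding $H(q')$ by its cross-entropy against $(1-\varepsilon)p+\varepsilon\mathbf 1_{\{1\}}$ gives

$$C\le H(q')\le h+\log\frac1{1-\varepsilon}+\varepsilon\lambda\le h+\rho\lambda.\tag{5}$$

*Step 2: fallback sets.* Let $w(v)=\min\{1,p(v)/\varepsilon\}$ and $W=\sum_vw(v)$. Every unavoidable set has weight at least $1$, so taking $\mu=w/W$ in (1) gives $W\ge\nu>6$.

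Greedily form disjoint sets $G_1,\dots,G_N$ with weights in $[1+\rho,2+\rho)$, until less than $1+\rho$ remains. Then $N\ge1$ and

$$W\le(3+2\rho)N\le4N,\qquad q(G_i)\ge\rho\varepsilon\quad\text{for all }q\in\mathcal Q.\tag{6}$$

*Step 3: seed and e-value.* The seed has three independent parts.

- A vector $X\in\mathbb R_+^B$ with mean $p|_B$ and at most two nonzero entries, satisfying $\sum X=p(B)$ and $\sum X\iota=h_B$ always. It exists because these two equations define a polytope in $\mathbb R_+^B$ that contains $p|_B$ and whose vertices have at most two nonzero entries.
- A set $D\subseteq T$ containing each $v$ independently with probability $\pi(v)=\min\{1,p(v)\iota(v)^2/\varepsilon^2\}$. On $T$ we have $\iota\ge1$, so $\pi\ge p$.
- A uniform index $I\in\{1,\dots,N\}$.

Put $e_1(v)=X(v)/p(v)$ on $B$ and $e_1(v)=\mathbf 1\{v\in D\}/\pi(v)$ on $T$. Put $e_2(v)=N\mathbf 1\{v\in G_I\}$. Then $\mathbb Ee_1(v)=1$ and $\mathbb Ee_2(v)\le1$, so

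$$e=(1+2e_1+3e_2)/6$$

is an e-value.

*Step 4: failure events.* Fix $q\in\mathcal Q$. Call $v\in B$ *damaged* if $q(v)<(1-\rho)p(v)$. The damaged tokens have total anchor mass at most $\varepsilon/\rho$.

Let $m=0$ on damaged tokens, $m=p$ on the rest of $B$, and $m=\min\{p,q\}$ on $T$. Then $m\le q/(1-\rho)$. Put $Y=\sum_Tme_1\log(1/\pi)$, and let $\mathcal F$ be the union of

$$\mathcal F_1=\Big\{\sum_{\text{damaged}}X\iota>\rho h\Big\},\qquad\mathcal F_2=\{Y<\mathbb EY-\rho\},\qquad\mathcal F_3=\Big\{\sum_Tme_1>p(T)+\rho\Big\}.$$

We claim that

$$\mathbb P(\mathcal F)\le\rho^2\varepsilon N.\tag{7}$$

Both $Y$ and $\sum_Tme_1$ have variance at most $\sum_{v\in T:\,\pi(v)<1}p^2\iota^2/\pi\le\varepsilon^2\rho$, and the second has mean at most $p(T)$. By Chebyshev's inequality,

$$\mathbb P(\mathcal F_2\cup\mathcal F_3)\le2\varepsilon^2/\rho=2\rho^7\varepsilon\le\tfrac15\rho^2\varepsilon N.$$

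If no token is damaged, $\mathcal F_1$ is empty. Otherwise $p(j)\le\varepsilon/\rho=\rho^7$. Maximality of $T$ then gives $p(T)-\varepsilon\ge\rho-\rho^7-\rho^8\ge\rho/2$, so $h\ge h_T\ge\rho\,\iota(j)/2$. By Markov's inequality,

$$\mathbb P(\mathcal F_1)\le\frac{(\varepsilon/\rho)\,\iota(j)}{\rho h}\le\frac{2\varepsilon}{\rho^3}.$$

In this case $w\ge\rho p/\varepsilon$ on $T$, so (6) gives $N\ge\rho^2/(8\varepsilon)=\rho^{-6}/8$. Hence $\mathbb P(\mathcal F_1)\le16\rho^3\varepsilon N\le\frac45\rho^2\varepsilon N$, which proves (7).

*Step 5: the generator.* Let $\kappa'=(1-2\rho)me_1$ off $\mathcal F$, and $\kappa'=q(\cdot\mid G_I)$ on $\mathcal F$. Off $\mathcal F$, its mass is at most $(1-2\rho)(1+\rho)\le1$. Since $I$ is independent of $\mathcal F$, (6) and (7) give

$$\mathbb E\kappa'(v)\le\frac{1-2\rho}{1-\rho}\,q(v)+\frac{\mathbb P(\mathcal F)}{N}\cdot\frac{q(v)}{\rho\varepsilon}\le(1-\rho)q(v)+\rho q(v)=q(v).$$

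Complete $\kappa'$ to $\kappa$ by Lemma E.1.

*Step 6: growth for every seed and every $q$.* We have $\log(6e)\ge\max\{0,\log2e_1,\log3e_2\}$. In particular, the added mass $\kappa-\kappa'$ contributes a nonnegative amount to $\sum\kappa\log(6e)$.

On $\mathcal F$, (6) gives $\sum\kappa\log(6e)\ge\log3N\ge\log W-\rho\ge C-\rho$.

Off $\mathcal F$, first consider the body. Since $X$ has at most two nonzero entries,

$$\sum_BX\log\frac{2X}p\ge h_B+p(B)\log p(B)\ge h_B-\rho.$$

A damaged token has $\iota\ge\log2$, so its term is at most $2X\iota$. Deleting the damaged terms therefore costs at most $2\rho h$, and leaves $\sum_Bme_1\log2e_1$.

On the tail, $\log\iota\le\rho\iota+\log(1/\rho)$ gives $\log(1/\pi)\ge(1-2\rho)\iota-9\lambda/4$. Hence

$$\sum_Tme_1\log2e_1\ge Y\ge(1-2\rho)h_T-\tfrac94\rho\lambda-\rho.$$

Adding the two parts and using $\lambda\ge8\log20$, we get $\sum me_1\log2e_1\ge(1-4\rho)h-3\rho\lambda$. By (5) and $C\le\lambda$,

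$$\sum\kappa\log(6e)\ge(1-6\rho)h-3\rho\lambda\ge C-10\rho\lambda.$$

So (2) holds with the constant $c=C-\log6-10\rho\lambda$. ∎

## C Proof of Theorem 4.4

Let $U$ be the uniform seed and $G(u)=\{v:u\in W_v\}$.

**Part 1.** For fixed $q$, $(U+a_q)\bmod1$ is uniform, so the output has law $q$. The set $W_v$ has measure $\bar p(v)$, so $\mathbb Ee(v,U)=1$.

The difference between two values of $F_q-F_p$ is, up to sign, the mass that $q-p$ gives to an interval of tokens. It is therefore at most $\varepsilon$, and

$$F_p(i)\le F_q(i)-a_q\le F_p(i)+\varepsilon\qquad(0\le i\le n).$$

If the output is $v$, then modulo $1$ we have $u\in[F_q(v-1)-a_q,F_q(v)-a_q)\subseteq W_v$.

**Part 2.** Let $\phi(y)=\min\{v:F_p(v)>y\}$. Every $v\in G(u)$ satisfies $v\ge\phi((u-\varepsilon)_+)$. For $u<\varepsilon$ this holds because $\phi(0)=1$. For $u\ge\varepsilon$, membership in $W_v$ involves no wrap-around, so $F_p(v)>u-\varepsilon$.

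The variable $(U-\varepsilon)_+$ is within total variation $\varepsilon$ of $U$, so the law of $\phi((U-\varepsilon)_+)$ lies in $\mathcal Q$. Since $\bar p$ is nonincreasing,

$$\mathbb E\min_{v\in G(U)}\log\frac1{\bar p(v)}\ge A.\tag{8}$$

With part 1, this gives $J_{\rm det}\ge A$.

Conversely, let $f(s,q)$ be the output of a coin-free scheme. The set $G_s$ in (4) contains $f(s,q)$ and is almost surely unavoidable. Thus $p(G_S)\ge\max\{p(f(S,q)),\varepsilon\}$. Since $f(S,q)\sim q$, taking $\mu=p$ in (4) gives $J_{\rm det}\le A'$.

**Part 3.** For integer $n\varepsilon$, (3) gives $A=C$, and the claim follows from $A\le J_{\rm det}\le J\le C$.

Now let $n\varepsilon\le1$. Then $|G(U)|$ equals $2$ with probability $n\varepsilon$ and $1$ otherwise. Use the rotated sampler with the e-value $n\mathbf 1\{v\in G(u)\}/|G(u)|$, which has mean $1$ by symmetry. This guarantees rate $\log n-n\varepsilon\log2$.

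For the converse, choose $q_b\in\mathcal Q$ with $q_b(b)=1/n-\varepsilon$ for each token $b$. Let $K_s$ be the convex hull of the distributions $\kappa(\cdot\mid s,q_b)$. By (2) and Gibbs' inequality,

$$c(s)\le\log\sum_ve(v,s)-H(r)\qquad\text{for all }r\in K_s.$$

If some $r\in K_s$ has no entry above $1/2$, then $H(r)\ge\log2$. Otherwise the disjoint relatively open sets $\{r:r(b)>1/2\}$ cover the connected set $K_s$, so one token $b$ has majority mass throughout $K_s$. For $r=\kappa(\cdot\mid s,q_b)$ we then have $H(r)\ge\log(1/r(b))\ge1-r(b)$. In both cases,

$$c(s)\le\log\sum_ve(v,s)-\Big(1-\sum_b\kappa(b\mid s,q_b)\Big)\log2.$$

The first term has expectation at most $\log n$, and the bracket has expectation $n\varepsilon$. ∎

## D Proof of Theorem 4.7

**Converse.** Suppose $\min\{1,g+\varepsilon\}^t>\alpha$. By Lemma E.2 and validity for every key, each $D_\xi$ is avoidable. The first adversary of Appendix A then forces $\tau>t$ almost surely. Hence $C_{\rm all}\le\log^+(1/(g+\varepsilon))$.

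Next let the adversary always play a $q$ attaining $A'$, and let $P_\xi$ be the law of the output given the key. Define the model $Q_\xi$ by

$$Q_\xi(\cdot\mid x)=(1-\varepsilon)p+\varepsilon P_\xi(\cdot\mid x)\in\mathcal Q.$$

For $r\in[0,1]$,

$$\frac r{(1-\varepsilon)p(v)+\varepsilon r}\le\frac1{(1-\varepsilon)p(v)+\varepsilon}\le\frac1{\max\{p(v),\varepsilon\}}.$$

This bounds each factor of the likelihood ratio $P_\xi/Q_\xi$. Since $Q_\xi(\tau\le t)\le\alpha$ for every key, for each $\eta>0$ we get

$$\mathbb P(\tau\le t)\le\alpha\exp(t(A'+\eta))+\mathbb P\Big(\sum_{i\le t}\log\frac1{\max\{p(V_i),\varepsilon\}}>t(A'+\eta)\Big).$$

Averaged over keys, the $V_i$ are independent with law $q$, so the last term tends to zero. As in Appendix A, $C_{\rm all}\le A'$.

**Achievability.** Use the rotated sampler with

$$e(v,u)=\frac{\mathbf 1\{v\in G(u)\}}{\min\{1,p(G(u))+\varepsilon\}}.$$

Then $\sum_vq(v)e(v,u)\le1$ for every $u$ and every $q\in\mathcal Q$, so Ville's inequality applies for every key. On generated text, $\log e$ is a bounded nonnegative function of the seed alone. By Wald's identity, $C_{\rm all}$ is at least its mean.

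For $v\in G(u)$, the disjoint intervals $[F_p(v-1),F_p(v))$ all meet the circular arc $[u-\varepsilon,u]$. Hence $p(G(u))\le\varepsilon+2\max_{G(u)}p$, and the denominator of $e$ is at most $2\max_{G(u)}\bar p$. Now (8) gives $C_{\rm all}\ge A-\log2$.

For uniform $p$ and integer $n\varepsilon$, we always have $p(G(u))=g=\varepsilon+1/n$, which matches the converse.

**Positivity.** A set with $\varepsilon<p(G)<1-\varepsilon$ exists exactly when $g+\varepsilon<1$. The converse shows that this is necessary. If it holds, fix $G$ with $p(G)=g$ and take a seed $Z\sim\mathrm{Bernoulli}(g-\varepsilon)$.

For $Z=1$, let $\kappa'=q(\cdot\mid G)$ and $e=\mathbf 1_G/(g+\varepsilon)$. For $Z=0$, let $\kappa'=0$ and $e=1$. Since $q(G)\ge g-\varepsilon$, Lemma E.1 applies. Since $q(G)\le g+\varepsilon$, the test is valid for every key. Its rate is $(g-\varepsilon)\log(1/(g+\varepsilon))>0$. ∎

## E Useful Claims

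The first claim is the residual step of speculative decoding (Leviathan et al., 2023).

**Lemma E.1 (Completion).** *Let $\kappa'(\cdot\mid s)$ be sub-probability vectors on a finite set with $\mathbb E\kappa'(\cdot\mid S)\le q$. Then some probability kernel $\kappa\ge\kappa'$ has $\mathbb E\kappa(\cdot\mid S)=q$.*

*Proof.* Let $r=q-\mathbb E\kappa'$, so that $\|r\|_1=\mathbb E(1-\|\kappa'\|_1)$. Put $\kappa=\kappa'+(1-\|\kappa'\|_1)\,r/\|r\|_1$. If $r=0$, use $q$ in place of $r/\|r\|_1$. ∎

**Lemma E.2 (Unavoidable sets of texts).** *Suppose $D\subseteq\mathcal V^t$ has positive probability under every model. Then $\mu^{\otimes t}(D)\ge(\min_{G\in\mathcal U}\mu(G))^t$ for every $\mu\in\Delta$. Moreover, some model gives $D$ probability at least $\min\{1,g+\varepsilon\}^t$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $G$ be the set of tokens $v$ whose section $D_v=\{x:vx\in D\}$ has positive probability under every model.

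Suppose $q(G)=0$ for some $q\in\mathcal Q$. Start with $q$, and after each $v\notin G$ continue with a model that avoids $D_v$. This model avoids $D$, a contradiction. Hence $G\in\mathcal U$.

The first bound follows by applying the induction hypothesis to $D_v$ for each $v\in G$. For the second, start with a $q\in\mathcal Q$ having $q(G)=\min\{1,p(G)+\varepsilon\}$, and continue after each $v\in G$ with the model given by the induction hypothesis. ∎
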